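# The Exact Cost of Belief Updating in One Attention Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must one attention layer store in order to predict like a Bayesian? A recurrent predictor of a hidden Markov model (HMM) needs only its belief state, whereas attention must add up separate contributions from past tokens. We determine the cost of this constraint for almost every HMM. First, if the attention sums support prediction as good as the best predictor using $n$ past tokens, then those tokens can be recovered from the sums and $o(n)$ hints. This holds for every attention pattern, readout and independent additive noise, and it gives the exact asymptotic tradeoff between information and loss. Second, if the Bayesian filter forgets at worst-case rate $\theta$ per token, the critical width for exact prediction with a Lipschitz readout is $\log q/\log(1/\theta)$, where $q$ is the vocabulary size. For heads that attend by position and read values by token, the critical number of heads is $\log 2/\log(1/\theta)$, the half-life of the filter's memory. Above either threshold, exact prediction is possible. Below it, worst-case error is a power of the Lipschitz constant, and we find the exponent.

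## 1. Introduction

Bayesian prediction compresses a history by multiplying matrices, while attention compresses it by adding vectors. Piotrowski et al. (2025) observed how small transformers reconcile these operations. On the Mess3 process, attention forms a *constrained belief*, a sum of independent corrections from past tokens, and the MLP deforms this sum toward the Bayesian belief. They relate the number of heads to the spectrum of the transition matrix, and leave the mathematics of the deformation open.

Their account raises a question about every possible one-layer solution. Can some choice of attention pattern and value vectors summarize the past as economically as a belief state?

We show that, for almost every HMM, attention can do asymptotically no better than recording the recent tokens. The reason is that a sum treats each token in the same way whatever its neighbors are. If two histories have the same sum, they still do after we rewrite the tokens they share. Bayesian updating is sensitive to such rewriting, and a suitable rewrite exposes the difference between the histories.

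**Key contributions.** The results concern one attention layer and *rich* HMMs (Section 3), a class that includes almost every HMM.

1. **An Information Law.** Excess loss $\delta$ requires $(h/\gamma+o(1))\log(1/\delta)$ nats in the attention sums, and this amount suffices. Here $h$ is the entropy rate and $\gamma$ is the rate at which finite-window predictors converge (Theorem 1).
2. **Sharp Thresholds for Width and Heads.** For Lipschitz readouts, we find the critical width, the critical number of positional heads, and the worst-case error exponent below each (Theorem 2).
3. **Consequences for Mess3.** These costs are unbounded within this three-state family. At the main parameters of Piotrowski et al., exact prediction on unbounded contexts with a Lipschitz readout takes two positional heads, and no continuous map sends the constrained belief to the Bayesian belief.

## 2. Background

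### 2.1 Related Work

**The cost of predictive features.** Belief geometry goes back to Blackwell (1957), and Shai et al. (2024) found it in transformer activations. The closest quantitative result is due to Marzen and Crutchfield (2017). They compare two feature sets: stored windows, whose cost is an entropy rate divided by a convergence rate, and rounded beliefs, whose cost is governed by a fractal dimension. These give upper bounds. We prove that the window cost is also a lower bound for every additive representation. Sharan et al. (2018) give general guarantees for prediction from windows.

**Transformers as filters.** Hu et al. (2024) construct logarithmic-depth transformers for HMMs. Dai et al. (2026) construct finite-window features using one head per lag. Heo et al. (2026) relate depth to the noncommutativity of the dynamics. Our subject is the optimal resource cost of a single layer.

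**Limits of summation.** Sanford et al. (2023) and Peng et al. (2024) use the additivity of softmax numerators and denominators to prove communication bounds on designed tasks. We use the same observation. Our rewriting step is a cut-and-paste argument in the tradition of communication complexity (Bar-Yossef et al., 2004). Here the source is one fixed HMM, and the leading constants are exact. Nikolaou et al. (2025) show that generic transformers are injective in exact arithmetic. Theorem 1 shows that low loss forces near-invertibility on a window even under noise.

### 2.2 Optimal Prediction and Belief State Geometry

An HMM has $S\ge2$ states, tokens $\{0,\dots,q-1\}$ with $q\ge2$, and labeled transition matrices $T^{(z)}$ whose sum $T$ is stochastic. Let $\pi$ be its stationary distribution. Words are read oldest token first. For $v=z_1\cdots z_k$, put $T^{(v)}=T^{(z_1)}\cdots T^{(z_k)}$ and $P(v)=\pi T^{(v)}\mathbf 1$.

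Starting from a belief $\eta$ and reading $v$, the Bayesian prediction is

$$p(\eta,v)_z=\frac{\eta T^{(v)}b_z}{\eta T^{(v)}\mathbf 1},\qquad b_z=T^{(z)}\mathbf 1 .$$

The stationary token process has current token $Z_0$, next token $Z_1$, and token $Z_{-j}$ at *lag* $j$. Its entropy rate is $h=\mathrm H(Z_1\mid Z_{\le0})$. Logarithms are natural and vector norms are Euclidean. Constants $c,C>0$ depend only on the HMM unless stated otherwise, and may change between lines.

## 3. Methodology

**Data.** We call an HMM **rich** if it has three properties.

- **(R1)** Every $T^{(z)}$ is invertible and has positive entries.
- **(R2)** Distinct words of equal length have non-proportional matrices.
- **(R3)** For some $\ell\ge1$, no nonzero quadratic form in the matrix entries vanishes on all $T^{(w)}$ with $|w|=\ell$.

For every $S$ and $q$, Lebesgue-almost every HMM is rich (Appendix B). We fix a rich HMM and its $\ell$.

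**Attention.** An **additive statistic** is a random vector

$$Y=\xi+\sum_{j\ge1}\phi_j(Z_0,Z_{-j})\in\mathbb R^D. \tag{1}$$

The functions $\phi_j$ are arbitrary, the sum converges absolutely, and the noise $\xi$ is independent of the tokens. A **readout** maps $(Y,Z_0)$ to a next-token distribution.

Every one-layer transformer has this form. At a given destination, each first-layer score and value depends only on $Z_0$, the source token and the lag. A head's softmax numerator and denominator are therefore additive. We take $Y$ to contain these sums for all heads, and assign division, normalization and the MLP to the readout. Rounding each term before summation is also covered.

When scores ignore the source token, the denominators are known, and we may take $Y$ to be the post-attention residual stream itself. We call a head **positional** if its output is

$$\sum_{j\ge1}A_j\,\nu(Z_{-j}),\qquad \sum_j|A_j|\le1,\quad \|\nu(z)\|\le1 .$$

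Both $A$ and $\nu$ may depend on $Z_0$, and the value dimension is unrestricted. Up to scaling and known offsets, this is the mechanism reported by Piotrowski et al. Our lower bounds allow signed weights, and our constructions use nonnegative ones.

**Loss and forgetting.** The excess loss of the best readout is

$$\mathcal L(Y)=\mathrm H(Z_1\mid Y,Z_0)-h .$$

For the window $W_n=(Z_{-n},\dots,Z_{-1})$, write $e_n=\mathrm H(Z_1\mid W_n,Z_0)-h$.

Let $\sigma(v)=s_2/s_1$ be the ratio of the two largest singular values of $T^{(v)}$. It measures how much of an earlier belief survives $v$. Define

$$\sigma_k=\max_{|v|=k}\sigma(v),\qquad E_k=\sum_{|v|=k}P(v)\sigma(v)^2,$$

$$\theta=\lim_k\sigma_k^{1/k},\qquad \gamma=-\lim_k\tfrac1k\log E_k .$$

Appendix A proves the following standard estimates.

**Lemma 1.** There are $K\ge1$ and $\tau<1$ such that, for all beliefs $\eta,\eta'$ and words $v$:

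- (a) $K^{-1}P(v)\le\eta T^{(v)}\mathbf 1\le KP(v)$, and $s_1(T^{(v)})\asymp P(v)$.
- (b) $\|p(\eta,v)-p(\eta',v)\|\le C\sigma(v)$.
- (c) The limits exist, with $0<\theta\le\tau$ and $0<\gamma<\infty$. Moreover $\sigma_k\ge c\theta^k$, and $E_n\le C\tau^{2(n-k)}E_k$ for $k\le n$.

Each infinite past determines a belief, continuously in the product topology.

All Bayesian next-token probabilities are at least some $p_{\min}>0$. Between distributions with this lower bound, KL divergence is comparable to squared distance.

## 4. Results

### 4.1 Rewriting shared tokens exposes a difference

For row vectors $\mu,\mu'$ and column vectors $b,b'$, write

$$\langle\mu\wedge\mu',b\wedge b'\rangle=(\mu b)(\mu'b')-(\mu b')(\mu'b).$$

Two predictions differ by

$$\frac{\mu b_z}{\mu\mathbf 1}-\frac{\mu'b_z}{\mu'\mathbf 1}
=\frac{\langle\mu\wedge\mu',b_z\wedge\mathbf 1\rangle}{(\mu\mathbf 1)(\mu'\mathbf 1)}. \tag{2}$$

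Define

$$\Delta_m=\min_{\substack{u\ne u'\\|u|=|u'|=m}}\ \max_{\|\mu\|=1}\|\mu T^{(u)}\wedge\mu T^{(u')}\| .$$

This number is positive. Otherwise, for some pair, every vector would be an eigenvector of $T^{(u)}(T^{(u')})^{-1}$, contradicting (R2).

**Lemma 2 (separation).** Let $\eta,\eta'$ be any beliefs, $u\ne u'$ words of length $m$, $v$ any word, and $a$ any token. There are words $w,w',w''$ of length $\ell$ such that

$$\|p(\eta,\,wuw'vw''a)-p(\eta',\,wu'w'vw''a)\|\ge c\,\Delta_m\,\sigma(v).$$

The beliefs $\eta$ and $\eta'$ are arbitrary, so differences further in the past cannot hide the difference between $u$ and $u'$.

*Proof.* Some $b=b_z$ is not parallel to $\mathbf 1$. Otherwise every $T^{(w)}$ would have equal row sums, and the squared difference of two row sums would violate (R3).

For matrices $G,G',G''$, put $M=G'T^{(v)}G''T^{(a)}$ and

$$Q(G,G',G'')=\big\langle \eta GT^{(u)}M\wedge\eta'GT^{(u')}M,\ b\wedge\mathbf 1\big\rangle .$$

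This is a quadratic form in each matrix separately. We make it large using three matrices of bounded norm.

First take $G=\mathbf 1\mu$, where $\|\mu\|=1$ and $\|\mu T^{(u)}\wedge\mu T^{(u')}\|\ge\Delta_m$. Then $\eta G=\eta'G=\mu$.

Next choose an orthogonal $G'$ that carries the plane of this wedge product to the plane of the top two left singular vectors of $T^{(v)}$. Multiplication by $T^{(v)}$ then scales its norm by $s_1s_2$.

Finally choose an orthogonal $G''$ that aligns the resulting plane with $T^{(a)}b\wedge T^{(a)}\mathbf 1$, which is nonzero by (R1). These choices give $|Q|\ge c\Delta_m s_1s_2$.

By (R3), the maximum absolute value on $\{T^{(w)}:|w|=\ell\}$ is a norm on quadratic forms. It is equivalent to the maximum on the unit ball of matrices. We can therefore replace $G,G',G''$ in turn by word matrices $T^{(w)},T^{(w')},T^{(w'')}$, losing a constant factor each time.

For the resulting words, each factor in the denominator of (2) is at most $KP(v)\le Cs_1$. The predictions thus differ by at least $c\Delta_m s_2/s_1$. ∎

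### 4.2 Low loss forces attention to store the context

**Theorem 1 (information law).** For a rich HMM, $e_n=e^{-\gamma n+o(n)}$, and the following hold.

**(a)** There are sets of lags $J_n\subseteq\{1,\dots,n\}$, depending only on the HMM, with $|J_n|=o(n)$ and the following property. For every additive statistic with $\mathcal L(Y)\le e_n$, the window $W_n$ can be recovered from $Y$, $Z_0$ and $(Z_{-j})_{j\in J_n}$ with probability at least $1-1/n$. If the transition probabilities are rational, one can take $|J_n|=O(\log n)$.

**(b)** As $\delta\to0$,

$$\inf_{\substack{Y\text{ additive}\\ \mathcal L(Y)\le\delta}}\mathrm I(Z_{\le0};Y,Z_0)=\Big(\frac h\gamma+o(1)\Big)\log\frac1\delta .$$

In particular, attention sums that fit in $R$ bits have excess loss at least $2^{-(\gamma/h+o(1))R}$. A recurrent predictor reaches loss $\delta$ with only $\frac{S-1}{2}\log(1/\delta)+O(1)$ nats, by rounding its belief (Appendix A). We will see that $h/\gamma$ can be arbitrarily large with $S=3$.

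We first recover one block of tokens.

**Lemma 3.** Let $k\ge0$, $m\ge1$ and $t=k+2\ell$. Let $U$ be the block at lags $t+1,\dots,t+m$. Given an additive statistic $Y$, the tokens at lags $0,\dots,t$, and the $\ell$ tokens just older than $U$, one can estimate $U$ with error probability at most

$$C\,\frac{\mathcal L(Y)}{\Delta_m^2E_k}.$$

*Proof.* Divide the history as

$$B\;w\;U\;w'\;v\;w''\;a,$$

where $B$ is the remote past, $|w|=|w'|=|w''|=\ell$, $|v|=k$ and $a=Z_0$. By Lemma 1(a), the joint law of these seven pieces is within a factor $K^6$ of the product of their marginals.

Fix $a$. Let $V$ be $\xi$ plus the terms of (1) contributed by $B$ and $U$. Work first under the law $\mathbb Q$ in which $B,U,\xi$ are independent with their true marginals. Draw $(B',U')$ as a conditionally independent copy of $(B,U)$ given $V$.

For a filling $f=(w,w',v,w'')$, let $p_f(B,U)$ be the Bayesian prediction on the assembled history. By additivity, $Y$ equals $V$ plus a vector determined by $f$ and $a$. The optimal readout is therefore a function $\hat p_f(V)$, which is the same for both copies. The triangle inequality gives

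$$\mathbb E_{\mathbb Q}\|p_f(B,U)-p_f(B',U')\|^2
\le4\,\mathbb E_{\mathbb Q}\|p_f(B,U)-\hat p_f(V)\|^2 .$$

Average over $f$ with weights $P(w)P(w')P(v)P(w'')$. By the comparison of laws and Pinsker's inequality, the right side becomes at most $C\mathcal L(Y)$.

On the left, suppose $U\ne U'$. For each $v$, Lemma 2 supplies a triple $w,w',w''$ whose squared difference is at least $c\Delta_m^2\sigma(v)^2$. That triple has weight at least $p_{\min}^{3\ell}$. Hence

$$c\,\Delta_m^2E_k\,\mathbb Q(U\ne U')\le C\mathcal L(Y).$$

The decoder computes $V$ by subtracting the known terms from $Y$, and samples $U'$ from $\mathbb Q(\cdot\mid V)$. Under the true law, its error probability is at most $K^6$ times the average over $a$ of $\mathbb Q(U\ne U')$. ∎

*Proof of Theorem 1.* Lemma 1(b,c) gives $e_n\le CE_n$. For the reverse inequality, apply Lemma 3 with $k=n$ and $m=1$ to the additive statistic $\sum_{j\le n}q^jZ_{-j}$, which encodes $W_n$. The token $U$ lies outside this window. By Lemma 1(a), every estimate of it from the other given tokens fails with probability at least $c$. Thus $e_n\asymp E_n$, which proves the first assertion.

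Now suppose $\mathcal L(Y)\le e_n$. By Lemmas 1(c) and 3, a block of length $m$ starting at lag $t+1$, with $2\ell\le t\le n$, has decoding error at most

$$C\Delta_m^{-2}\tau^{2(n-t)}. \tag{3}$$

Fix $m$ and $r\ge m+\ell$. Start with $t=2\ell$. While $n-t\ge r$, designate the next $m$ lags as a data block and the following $\ell$ as hints, then increase $t$ by $m+\ell$. Let $J_n$ consist of all lags up to $n$ outside the data blocks.

Decode the blocks from newest to oldest. Summing (3) bounds the failure probability by $C\Delta_m^{-2}\tau^{2r}$. This is at most $1/n$ for a suitable $r=O_m(\log n)$. Then

$$|J_n|\le \ell n/m+O_m(\log n).$$

Choosing the best $m$ for each $n$ gives $|J_n|=o(n)$.

Suppose the transition probabilities have common denominator $L$. A nonzero quadratic map is nonzero at a standard basis vector or at a sum of two such vectors. Consequently $\Delta_m\ge\frac12L^{-2m}$.

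Choose $0<\rho\le\frac12$ with $L^{4\rho}\le1/\tau$, and give the block at $t$ length $m=\lfloor\rho(n-t)\rfloor$. Bound (3) becomes $C\tau^{n-t}$, so $r=O(\log n)$ again suffices. Each step multiplies $n-t$ by at most $1-\rho$. There are therefore $O(\log n)$ blocks, and $|J_n|=O(\log n)$. This proves (a).

For (b), take the largest $n$ with $e_n\ge\delta$. Then $n\sim\gamma^{-1}\log(1/\delta)$. Part (a) and Fano's inequality give

$$\mathrm I(W_n;Y,Z_0)\ge \mathrm H(W_n)-|J_n|\log q-O(1)\ge nh-o(n).$$

Encoding $W_{n+1}$ achieves loss below $\delta$ with information $nh+o(n)$. ∎

### 4.3 The forgetting rate sets the width and the number of heads

In exact arithmetic, one real coordinate can encode a whole history. The relevant cost is then the sensitivity of the readout. In this section $\xi=0$, and the readout is $\Lambda$-Lipschitz in $Y$ for each $Z_0$.

We consider two classes: additive statistics taking values in the unit ball of $\mathbb R^D$, and concatenations of $H$ positional heads. Put

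$$D_c=\frac{\log q}{\log(1/\theta)},\qquad H_c=\frac{\log2}{\log(1/\theta)}.$$

**Theorem 2 (width and head laws).** For a rich HMM, let $(N,N_c)$ be $(D,D_c)$ in the first class or $(H,H_c)$ in the second.

**(a)** If $N>N_c$, some statistic in the class and some Lipschitz readout give the Bayesian prediction on every history.

**(b)** If $1\le N<N_c$, then as $\Lambda\to\infty$,

$$\inf\ \sup_{\text{histories}}\|\hat p-p\|=\Lambda^{-N/(N_c-N)+o(1)} .$$

Here $\hat p$ is the readout, $p$ is the Bayesian prediction, and the infimum is over statistics and readouts in the class. The optimal excess cross-entropy is $\Lambda^{-\Theta(1)}$.

*Proof.* Set $g=q$ for width and $g=2$ for heads, so that $g^{1/N}=\theta^{-N_c/N}$. Constants may now depend on $N$.

**Lower bound.** Choose $m$ large enough that

$$\kappa=(1-\ell/m)N_c/N-1>0 .$$

Let $n=2\ell+r(m+\ell)$ with $r\ge1$, and fix any past $B$ beyond lag $n$. Let $\varepsilon$ be the largest readout error among histories with this past.

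We form $g^{mr}$ codewords. Lags $0,\dots,2\ell$ contain zeros. Moving into the past, we then alternate $r$ data blocks from $\{0,\dots,g-1\}^m$ with $r$ blocks of $\ell$ zeros.

Take two codewords. Suppose their newest differing block occupies lags $t+1,\dots,t+m$, with contents $u\ne u'$. They agree at lags $0,\dots,t$ and on the $\ell$ tokens just older than this block.

Choose $v$ of length $t-2\ell$ with $\sigma(v)=\sigma_{t-2\ell}\ge c\theta^n$. In both codewords, rewrite the shared positions using this $v$ and the words $w,w',w''$ from Lemma 2, keeping $Z_0$ fixed. By additivity, the difference $Y-Y'$ between their statistics does not change. Their Bayesian predictions now differ by at least $c\Delta_m\theta^n$. Therefore the original codewords satisfy

$$\Lambda\|Y-Y'\|+2\varepsilon\ge c\Delta_m\theta^n. \tag{4}$$

The codeword statistics lie in a bounded ball of an affine space of dimension at most $N$. For width this is immediate. For heads, the data use only two tokens, so each head varies along the single direction $\nu(1)-\nu(0)$.

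Suppose $\varepsilon\le c\Delta_m\theta^n/4$, with $c$ as in (4), and $\Lambda\ge1$. Volume packing gives

$$g^{mr}\le(C_m\Lambda\theta^{-n})^N .$$

Since $mr\ge(1-\ell/m)n-2\ell$, this implies

$$\Lambda\ge c_m\theta^{-\kappa n}. \tag{5}$$

Choose the first admissible $n$ for which (5) fails. For this $n$,

$$\varepsilon\ge c_m\theta^n\ge c_m\Lambda^{-1/\kappa},$$

where the constants may differ. Letting $m$ be arbitrarily large proves the worst-case lower bound.

The argument applies to every $B$, and each continuation has conditional probability at least $p_{\min}^{n+1}$. By Pinsker's inequality, the excess cross-entropy is at least $c_mp_{\min}^{n+1}\theta^{2n}$. As $n=O_m(\log\Lambda)$, this is at least an inverse power of $\Lambda$.

**Upper bound.** We interleave digits, a classical analog coding device (Shannon, 1949). Fix $0<\lambda<1/g$. Head $i\in\{1,\dots,N\}$ gives weight $(1-\lambda)\lambda^s$ to lag $i+sN$, for $s\ge0$, and no weight to other lags.

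For the head law, use one-hot values. For the width law, use scalar values $z/(q-1)$ and divide the concatenated output by $\sqrt N$.

Suppose two histories have the same current token, and their newest difference is at lag $j=i+sN$. In head $i$, that difference outweighs all older ones, because

$$\frac{\lambda}{1-\lambda}<\frac1{g-1}.$$

Hence $\|Y-Y'\|\ge c_\lambda\lambda^{j/N}$. For any $\theta'\in(\theta,1)$, Lemma 1(b) bounds the difference of their predictions by $C_{\theta'}\theta'^{\,j}$.

If $N>N_c$, choose $\lambda$ and $\theta'$ with $\theta'\le\lambda^{1/N}$. The Bayesian prediction is then a Lipschitz function on the range of $Y$. Kirszbraun's theorem extends any Lipschitz map between subsets of Euclidean spaces to the whole space with the same constant. Apply it, then project onto the distributions with entries at least $p_{\min}$. This proves (a).

If $N<N_c$, keep only lags up to $n$, renormalize the weights, and predict from the retained window. The same argument gives

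$$\Lambda\le C_{\lambda,\theta'}(\theta'\lambda^{-1/N})^n,\qquad \text{error}\le C_{\theta'}\theta'^{\,n}.$$

Letting $\theta'\downarrow\theta$ and $\lambda\uparrow1/g$ gives the exponent $N/(N_c-N)$. The excess cross-entropy is at most a constant times the squared error. ∎

**Finite contexts.** Lemma 3 and inequality (4) use the remote past only through the belief it induces. They therefore apply to contexts of length $d$, with the Bayesian prediction for that context as the target, whenever the blocks fit. In particular, (5) shows that exact prediction below the threshold requires

$$\Lambda\ge(\theta g^{1/N})^{d-o(d)}.$$

Above the threshold, the construction gives a bound on $\Lambda$ independent of $d$.

### 4.4 Mess3 can require arbitrarily many heads

Mess3 has $T^{(z)}=TO_z$. Its transition matrix is $T=\zeta I+x\mathbf 1\mathbf 1^{\!\top}$, where $\zeta=1-3x$. The diagonal matrix $O_z$ has entry $\alpha$ at $z$ and $\beta=(1-\alpha)/2$ elsewhere.

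For every $x\in(0,\frac12)\setminus\{\frac13\}$, Mess3 is rich for all but countably many $\alpha\in(0,1)$. It is rich at $(x,\alpha)=(0.15,0.6)$, $(0.15,0.2)$ and $(0.05,0.85)$. Appendix B proves these statements.

As $\alpha\to\frac13$ with $x$ fixed, Appendix C shows that

$$\frac h\gamma\to\frac{\log3}{2\log(1/|\zeta|)},\qquad
D_c\to\frac{\log3}{\log(1/|\zeta|)},\qquad
H_c\to\frac{\log2}{\log(1/|\zeta|)} .$$

All three limits diverge as $x\to0$, although the belief remains two-dimensional and $T$ has just one nontrivial eigenvalue.

At $(x,\alpha)=(0.15,0.6)$, Appendix C gives $\frac12<\theta<2^{-1/2}$. Exact prediction with a Lipschitz readout on unbounded contexts thus takes **exactly two positional heads**. This asymptotic statement is compatible with the good one-head fit that Piotrowski et al. observe at context length ten.

Their constrained belief, extended to an infinite history, is

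$$r=\pi+(\alpha-\beta)\sum_{j\ge0}\zeta^j(\mathbf e_{Z_{-j}}-\pi),$$

where $\mathbf e_z$ is a standard basis vector. For this statistic we can drop the Lipschitz assumption.

**Proposition 3.** For rich Mess3 with $|\zeta|<\frac12$, the Bayesian belief is a continuous function of $r$. For rich Mess3 with $\zeta>\frac12$, two histories have the same $r$ and current token but different Bayesian predictions. In the latter case, no continuous readout of $(r,Z_0)$ has zero excess loss.

*Proof.* If $|\zeta|<\frac12$, the newest difference between two histories outweighs all older ones. Thus $r$ is a continuous injection on the compact space of histories, and its inverse is continuous.

Suppose $\zeta>\frac12$. Among the $2^m$ binary blocks at lags $2\ell+1,\dots,2\ell+m$, two distinct blocks have sums $\sum_j\zeta^jz_{-j}$ within $C2^{-m}$ of each other.

By the greedy expansion, the sums $\sum_{j\ge0}\epsilon_j\zeta^j$ with $\epsilon_j\in\{0,1\}$ fill $[0,1/(1-\zeta)]$. For large $m$ we have $C2^{-m}<\zeta^{m+3\ell+1}$. We can therefore cancel the difference exactly by choosing two binary pasts beyond lag $m+3\ell$.

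Fill the remaining positions of both histories identically, using Lemma 2 with $v$ empty. Their constrained beliefs agree and their predictions differ.

Finally, a continuous readout with zero excess loss would be correct on every history, since the process has full support and both predictions are continuous in the history. ∎

## 5. Discussion and Conclusion

**Implications for interpretability.** The first attention layer and the Bayesian filter can have different geometries for a necessary reason. For a rich HMM, accurate one-layer prediction requires the attention sums to retain nearly all of a recent window, even when many such windows induce almost the same belief. Theorem 1 makes this testable: excess loss determines a window that can be decoded from the sums with few hints.

The results also distinguish two ways of counting heads. The spectrum of $T$ describes what is needed to reproduce the constrained belief. The half-life of the filter describes what is needed for a Lipschitz readout to complete the Bayesian computation.

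**Limitations and future work.** The theorems concern one layer and rich HMMs. They exclude zero transition probabilities, including Mess3 at $x=\frac12$. When attention scores depend on source tokens, the information and width bounds count the softmax denominators along with the numerators. The head law applies only to positional heads.

The constructions allow arbitrary positional patterns and Lipschitz readouts. We do not bound the size of an approximating MLP or show that training finds these solutions. We also leave open the boundary case $N=N_c$ and the exact cross-entropy exponent in Theorem 2.

**Conclusion.** For almost every HMM, storing a window of tokens is an asymptotically optimal use of one attention layer. The entropy and forgetting rates of the source determine how much information that takes, and the worst-case forgetting rate fixes the critical width and number of positional heads.

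## A. Mathematical Details of Forgetting

We use the theorem of Birkhoff (1957): a positive matrix $M$ contracts Hilbert's projective metric by the factor

$$\tau(M)=\frac{1-\sqrt\varphi}{1+\sqrt\varphi}<1,\qquad
\varphi=\min_{i,j,k,l}\frac{M_{ik}M_{jl}}{M_{jk}M_{il}}.$$

Set $\tau=\max_z\tau(T^{(z)})$.

*Proof of Lemma 1.* Positivity makes $\eta T^{(z)}$ and $\pi T^{(z)}$ comparable entry by entry, uniformly in $\eta$. Multiplying by the rest of the word gives the first part of (a). Both $s_1(T^{(v)})$ and $P(v)$ are comparable to the sum of the entries of $T^{(v)}$, which gives the second.

The exterior square of $T^{(v)}$ has norm $s_1s_2$. Identity (2) and part (a) therefore imply (b). They also give

$$\sigma(v)\asymp\|{\wedge^2}T^{(v)}\|/P(v)^2 .$$

Since $P(uv)\asymp P(u)P(v)$, it follows that $\sigma(uv)\le C\sigma(u)\sigma(v)$. Thus $\sigma_k$ and $E_k$ are submultiplicative up to constants. Fekete's lemma gives the limits and the bound $\sigma_k\ge c\theta^k$.

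By Birkhoff's theorem, the normalized rows of $T^{(v)}$ are within $C\tau^{|v|}$ of each other. Its $2\times2$ minors are consequently at most $C\tau^{|v|}P(v)^2$ in absolute value, so $\sigma(v)\le C\tau^{|v|}$. Invertibility gives $\sigma(v)\ge c^{|v|}$. These bounds and submultiplicativity prove the rest of (c).

The same contraction shows that beliefs computed from longer and longer windows converge uniformly. Their limit is continuous in the past. ∎

For the recurrent comparison, round the belief after every update to a grid of mesh $c\sqrt\delta$. Updated beliefs have entries bounded away from zero, so each rounding causes Hilbert error $O(c\sqrt\delta)$. The accumulated error is at most $1/(1-\tau)$ times this amount. For small enough $c$, the excess loss is at most $\delta$, and there are $O(\delta^{-(S-1)/2})$ states.

## B. Almost Every HMM Is Rich

**A criterion for (R3).** Suppose $T^{(z)}=AO_z$, where the $O_z$ are invertible and diagonal, and neither $A$ nor $A^{-1}$ has a zero entry. Suppose also that the scalars and the ratios $O_z^{-1}O_{z'}$ generate a Zariski-dense subgroup of the invertible diagonal matrices. We claim that (R3) holds.

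Let $V_k$ be the span of the matrices $T^{(w)}\otimes T^{(w)}$ with $|w|=k$. Right multiplication by $T^{(u)}\otimes T^{(u)}$ maps $V_k$ injectively into $V_{k+|u|}$. The dimensions eventually stabilize, after which these maps are onto.

For large $\ell$, the algebraic group

$$\mathcal G=\{G\in GL_S:V_\ell(G\otimes G)=V_\ell\}$$

therefore contains the scalars and every $(T^{(u)})^{-1}T^{(u')}$ with $|u|=|u'|\le2$. Words of length one show that it contains all invertible diagonal matrices. Words of length two ending in $0$ show that it contains their conjugates by $T^{(0)}$.

Writing $\mathbf E_{ij}$ for the matrix units, the Lie algebra of $\mathcal G$ thus contains $(T^{(0)})^{-1}\mathbf E_{11}T^{(0)}$, which has no zero entry. The Lie algebra is invariant under diagonal conjugation, so it contains every $\mathbf E_{ij}$. Hence $\mathcal G=GL_S$, and $V_\ell$ contains $G\otimes G$ for every $G$. Every quadratic form is a linear functional of $G\otimes G$, so (R3) follows.

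**Generic HMMs.** Invertibility, each individual instance of (R2), and (R3) for a fixed $\ell$ each fail on an algebraic set of matrix tuples. Each of these sets is proper, for a suitable $\ell$.

For invertibility and (R2), use

$$T^{(z)}=\begin{pmatrix}q&0\\z&1\end{pmatrix}\oplus I .$$

Products encode their words in base $q$ and have a diagonal entry equal to one.

For (R3), apply the criterion with $A=I+\mathbf 1\mathbf 1^{\!\top}$ and $O_0=I$. Take the other $O_z$ to be a diagonal matrix of distinct primes. Its powers are Zariski dense among diagonal matrices because its entries are multiplicatively independent.

These conditions are invariant under common scaling and diagonal conjugation. By the Perron–Frobenius theorem, such operations turn every positive tuple into an HMM. Thus no failure set contains all positive HMMs, since it would then contain all positive tuples and hence all tuples. Each has measure zero in the affine space of HMM parameters, and there are countably many.

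**Mess3.** Let $x\in(0,\frac12)\setminus\{\frac13\}$ and $\alpha\in(0,1)\setminus\{\frac13\}$. Condition (R1) is immediate. The matrix $T^{-1}=\zeta^{-1}(I-x\mathbf 1\mathbf 1^{\!\top})$ has no zero entry. The ratios $O_z^{-1}O_{z'}$ include the permutations of $\operatorname{diag}(\alpha/\beta,\beta/\alpha,1)$. Together with the scalars, they generate a Zariski-dense diagonal subgroup. The criterion gives (R3).

For (R2), cancel common suffixes, so that the two words have different last tokens. At $\alpha=1$, each word matrix has a single nonzero column, indexed by its last token. Proportionality is therefore a nontrivial polynomial condition on $\alpha$. Each pair of words excludes finitely many values.

For the three listed examples, rescale $O_z$ to have integer entry $a$ at $z$ and $b$ elsewhere. Use the following moduli.

| $(x,\alpha)$ | $20T$ | $(a,b)$ | Prime |
|---|---|---|---|
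| $(0.15,0.6)$ | $11I+3\mathbf 1\mathbf 1^{\!\top}$ | $(3,1)$ | 11 |
| $(0.15,0.2)$ | $11I+3\mathbf 1\mathbf 1^{\!\top}$ | $(1,2)$ | 11 |
| $(0.05,0.85)$ | $17I+\mathbf 1\mathbf 1^{\!\top}$ | $(34,3)$ | 17 |

In each case, $a+2b$ and $a-b$ are nonzero modulo the prime. A rescaled word matrix ending in $z$ reduces to a nonzero multiple of $\mathbf 1\mathbf 1^{\!\top}O_z$. For different $z$, the rows of $\mathbf 1\mathbf 1^{\!\top}O_z$ are distinct and have the same nonzero sum. They are not proportional modulo the prime, which proves (R2).

## C. Forgetting Rates of Mess3

Put $M=\max(\alpha,\beta)$ and $m=\min(\alpha,\beta)$. The singular values of $T$ are $1,|\zeta|,|\zeta|$. For a word of length $k$, the singular values of its matrix satisfy

$$m^k\le s_1\le M^k,\qquad s_1s_2\le(|\zeta|M^2)^k,\qquad s_1s_2s_3\ge(\zeta^2m^3)^k .$$

Using $s_3\le s_2$, we obtain

$$\big(|\zeta|(m/M)^{3/2}\big)^k\le\sigma(v)\le\big(|\zeta|(M/m)^2\big)^k .$$

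Both $\theta$ and $e^{-\gamma/2}$ therefore tend to $|\zeta|$ as $\alpha\to\frac13$. Also $\mathrm H(\alpha,\beta,\beta)\le h\le\log3$, so $h\to\log3$. This proves the limits in Section 4.4.

Now let $(x,\alpha)=(0.15,0.6)$. Birkhoff's formula gives $\theta\le11/17<2^{-1/2}$.

Let $\Pi$ swap the first two states. Then $T^{(01)}=(T^{(0)}\Pi)^2$, and $5T^{(0)}\Pi$ has characteristic polynomial

$$t^3-1.3t^2-1.0725t+0.9075 .$$

Sign changes place its roots in $(-1,-0.9)$, $(0,1)$ and $(1.6,1.7)$. Apply the spectral radius formula to the powers of $T^{(01)}$ and of its exterior square. This gives $\theta\ge0.9/1.7>\frac12$, and hence $1<H_c<2$.
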